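# A Short Analysis of Randomized Algorithms for Two Sequence Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two problems of selecting a cluster of $M$ points from a Euclidean sequence of length $N$, with bounds on the gaps between the selected indices. Khamidullin, Khandeev, and Panasenko gave sampling algorithms which, when $M\ge\beta N$ for a fixed $\beta\in(0,1)$, return $(1+\varepsilon)$-approximate solutions with probability at least $1-\gamma$. We give a simpler, self-contained proof of their theorem, with the same sample size and running time and for all $\varepsilon>0$ and $\gamma\in(0,1)$. The proof bounds a single expectation by a symmetry argument and needs neither Chernoff's inequality nor auxiliary thresholds. Their theorem on asymptotic exactness, under the same assumption on $M$, follows from the same bound.

**Keywords:** Sequence clustering · Sum of squared distances · Random sampling · Symmetry · Asymptotic exactness

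## 1 Introduction

This note concerns the randomized algorithms of Khamidullin, Khandeev, and Panasenko [1] for two strongly NP-hard clustering problems that arise in time series analysis. Its aim is to prove the guarantees of these algorithms with fewer tools.

The original analysis shows that a random sample is very likely to contain many points of an optimal cluster. This step turns out to be unnecessary. The expected relative error is at most the reciprocal of the number of such points, and symmetry alone controls the mean of that reciprocal.

Section 2 states the problems and reviews earlier work. Section 3 treats the case of a prescribed cluster center. Section 4 contains the algorithms, the theorems, and their proofs.

## 2 Problem Statements and Known Results

Both problems take as input a sequence $\mathcal Y=(y_1,\dots,y_N)$ in $\mathbb R^d$ and positive integers $T_{\min}\le T_{\max}\le N$ and $M>1$. Put $\mathcal N=\{1,\dots,N\}$. Call a set $\mathcal M=\{n_1<\dots<n_M\}\subseteq\mathcal N$ *feasible* if

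$$T_{\min}\le n_m-n_{m-1}\le T_{\max},\qquad m=2,\dots,M. \tag{1}$$

We assume that a feasible set exists, and write $\bar y(\mathcal M)=\frac1M\sum_{n\in\mathcal M}y_n$.

**Problem 1.** Find a feasible $\mathcal M$ minimizing

$$F_1(\mathcal M)=\sum_{n\in\mathcal M}\|y_n-\bar y(\mathcal M)\|^2 .$$

**Problem 2.** Find a feasible $\mathcal M$ minimizing

$$F_2(\mathcal M)=M\sum_{n\in\mathcal M}\|y_n-\bar y(\mathcal M)\|^2+(N-M)\sum_{n\in\mathcal N\setminus\mathcal M}\|y_n\|^2 .$$

Both problems admit polynomial 2-approximation algorithms [2, 3]. Hardness results, pseudopolynomial algorithms, and applications are surveyed in [1].

For clustering problems without the constraints (1), randomized algorithms were given in [4, 5].

The closest work is [1], which states Theorems 1 and 2 below and outlines their proof. That proof introduces parameters $t$ and $\delta$. It applies Markov's inequality at relative error $1/(\delta t)$ on the event that at least $t$ sampled points belong to an optimal cluster. It then bounds the probability of the complementary event by Chernoff's inequality, and chooses $t$ and $\delta$ separately for each theorem.

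The approximation of a centroid by a sample mean, and the variance calculation that we use, are due to Inaba, Katoh, and Imai [6]. The optimal sample size when all draws come from the cluster itself is determined in [7].

For an unknown cluster, the usual tool is the superset sampling lemma (see [8, Lemma 17]). It also asks for a prescribed number of cluster points in the sample, and in the form stated there it guarantees a success probability below $1/5$.

We use instead the inequality $\mathsf E\,\frac1{K+1}\le\frac1{p(k+1)}$ for the number $K$ of successes in $k$ independent trials with success probability $p$. This inequality is classical [9], and its proof by symmetry is folklore. Combined with $1/K\le2/(K+1)$, it is the standard way to bound the variance of a cell average in nonparametric regression [10, Chap. 4]. The same inverse moment appears in a recent analysis of $k$-means++ [11].

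The contribution of this note is the observation that this device gives both theorems of [1] in full, including the stated constants. Chernoff's inequality and the parameters $t$ and $\delta$ disappear, and one argument covers both problems. All the ingredients credited above that we use are proved below.

## 3 Auxiliary Problem

Let $(F,a,b)=(F_1,1,0)$ for Problem 1 and $(F,a,b)=(F_2,M,N-M)$ for Problem 2. Prescribing the center of the cluster leads to the following problem.

**Problem 3.** Given also $x\in\mathbb R^d$, find a feasible $\mathcal M$ minimizing

$$f(\mathcal M,x)=a\sum_{n\in\mathcal M}\|y_n-x\|^2+b\sum_{n\in\mathcal N\setminus\mathcal M}\|y_n\|^2 .$$

Up to the constant $b\sum_{n\in\mathcal N}\|y_n\|^2$, this objective equals $\sum_{n\in\mathcal M}g(n)$, where

$$g(n)=a\|y_n-x\|^2-b\|y_n\|^2 .$$

It is therefore minimized by the dynamic program used in [1, 2].

**Algorithm $\mathcal A$.**

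*Input:* an instance of Problem 3.

**Step 1.** Put $G_1(n)=g(n)$ for $n\in\mathcal N$. For $m=2,\dots,M$ and $n\in\mathcal N$, put

$$G_m(n)=g(n)+\min\{G_{m-1}(j)\mid j\in\mathcal N,\ T_{\min}\le n-j\le T_{\max}\},$$

where $\min\emptyset=+\infty$.

**Step 2.** Take $n_M$ minimizing $G_M$, and trace the minimizers of Step 1 back to obtain $n_{M-1},\dots,n_1$.

*Output:* $\mathcal M_x=\{n_1,\dots,n_M\}$.

By induction on $m$, the value $G_m(n)$ is the least total weight of $m$ indices that end at $n$ and have admissible gaps. Hence $\mathcal M_x$ solves Problem 3. The running time is $\mathcal O(dN+MN^2)$.

Fix an optimal solution $\mathcal M^*$ of the problem under consideration (Problem 1 or 2), and put $F^*=F(\mathcal M^*)$ and $c=\bar y(\mathcal M^*)$.

**Lemma 1.** *For every $x\in\mathbb R^d$, we have $F(\mathcal M_x)\le F^*+aM\|x-c\|^2$.*

*Proof.* For any feasible $\mathcal M$, the vectors $y_n-\bar y(\mathcal M)$, $n\in\mathcal M$, sum to zero. Expanding the squares gives $f(\mathcal M,x)=F(\mathcal M)+aM\|x-\bar y(\mathcal M)\|^2$. Thus

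$$F(\mathcal M_x)\le f(\mathcal M_x,x)\le f(\mathcal M^*,x)=F^*+aM\|x-c\|^2. \qquad\square$$

## 4 Randomized Algorithms

In this notation, the two algorithms of [1] have a common description.

**Algorithm $\mathcal A_i$ ($i=1,2$).**

*Input:* an instance of Problem $i$ and a positive integer $k$.

**Step 1.** Draw $j_1,\dots,j_k$ independently and uniformly from $\mathcal N$.

**Step 2.** For each nonempty $H\subseteq\{1,\dots,k\}$, run Algorithm $\mathcal A$ with the center $x_H=\frac1{|H|}\sum_{s\in H}y_{j_s}$.

**Step 3.** Among the sets obtained, let $\widehat{\mathcal M}$ be one with the least value of $F_i$.

*Output:* $\widehat{\mathcal M}$.

*Remark 1.* In [1], the auxiliary problem is posed as a minimization, while its recurrence is written with maxima. The weights printed there for $\mathcal A_1$ equal our $g$ and are to be minimized. Those printed for $\mathcal A_2$ equal $-g$ and are to be maximized. Our description only makes these signs consistent.

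As usual, running times count arithmetic operations, comparisons, and random draws.

**Theorem 1.** *Let $\beta,\gamma\in(0,1)$ and $\varepsilon>0$ be fixed, let $M\ge\beta N$, and let*

$$k=\max\left(\left\lceil\frac2\beta\left\lceil\frac2{\gamma\varepsilon}\right\rceil\right\rceil,\ \left\lceil\frac8\beta\ln\frac2\gamma\right\rceil\right).$$

*For $i=1,2$, Algorithm $\mathcal A_i$ runs in $\mathcal O(dMN^2)$ time and returns a $(1+\varepsilon)$-approximate solution of Problem $i$ with probability at least $1-\gamma$.*

**Theorem 2.** *Let $\beta\in(0,1)$ be fixed, let $M\ge\beta N$, and let $k=\lceil\log_2N\rceil$. For $i=1,2$, Algorithm $\mathcal A_i$ runs in $\mathcal O(dMN^3)$ time and returns a $(1+\varepsilon_N)$-approximate solution of Problem $i$ with probability at least $1-\gamma_N$, where*

$$\varepsilon_N=\frac{2}{\beta\sqrt{\log_2N}}\to0,\qquad \gamma_N=N^{-\beta/\ln2}+\frac1{\sqrt{\log_2N}}\to0 .$$

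Both theorems follow by substitution from one estimate.

**Lemma 2.** *Put $p=M/N$. For all $k\ge1$ and $\varepsilon>0$,*

$$\mathsf P\bigl(F(\widehat{\mathcal M})>(1+\varepsilon)F^*\bigr)\le(1-p)^k+\frac{2}{\varepsilon p(k+1)} .$$

*Proof.* Call draw $s$ a *hit* if $j_s\in\mathcal M^*$. Let $H$ be the set of hits and $K=|H|$. Put $\Delta=F(\widehat{\mathcal M})-F^*\ge0$ if $K\ge1$, and $\Delta=0$ otherwise.

Given $H\ne\emptyset$, the indices $j_s$, $s\in H$, are independent and uniform on $\mathcal M^*$. So the vectors $y_{j_s}-c$, $s\in H$, are independent, with mean zero and mean squared norm

$$\sigma^2=\frac1M\sum_{n\in\mathcal M^*}\|y_n-c\|^2\le\frac{F^*}{aM}.$$

Their average $x_H-c$ therefore has mean squared norm $\sigma^2/K$. The algorithm tries the center $x_H$, so Lemma 1 gives $\mathsf E[\Delta\mid H]\le F^*/K\le 2F^*/(K+1)$. The last bound also holds when $H=\emptyset$. Hence

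$$\mathsf E\,\Delta\le 2F^*\,\mathsf E\,\frac1{K+1}. \tag{2}$$

Now imagine one more independent draw, and divide a unit prize equally among the hits, if any, of all $k+1$ draws. By symmetry, each draw receives at most $1/(k+1)$ on average. The extra draw is a hit with probability $p$, independently of $K$, and in that case it receives $1/(K+1)$. Therefore

$$p\,\mathsf E\,\frac1{K+1}\le\frac1{k+1}. \tag{3}$$

By (2) and (3), $\mathsf E\,\Delta\le \frac{2F^*}{p(k+1)}$. Markov's inequality gives $\mathsf P(\Delta>\varepsilon F^*)\le\frac2{\varepsilon p(k+1)}$; if $F^*=0$, this holds because $\Delta=0$ almost surely. It remains to add $\mathsf P(K=0)=(1-p)^k$. $\square$

*Proof of Theorems 1 and 2.* Since $p\ge\beta$, Lemma 2 bounds the failure probability by

$$e^{-\beta k}+\frac2{\varepsilon\beta k}. \tag{4}$$

In Theorem 1, we have $\beta k\ge\ln(2/\gamma)$ and $\beta k\ge4/(\gamma\varepsilon)$, so each term of (4) is at most $\gamma/2$. In Theorem 2, we have $k\ge\log_2N$, so (4) with $\varepsilon=\varepsilon_N$ is at most $\gamma_N$.

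For each of the $2^k-1$ subsets, the algorithm computes a center, calls Algorithm $\mathcal A$, and evaluates $F$. This takes $\mathcal O\bigl(2^k(dk+dN+MN^2)\bigr)$ time in total. In Theorem 1, $k$ is a constant. In Theorem 2, $2^k<2N$ and $k\le N$. Both time bounds follow. $\square$

The proof is now complete. The next remark is an alternative for the range $\varepsilon\le1$.

*Remark 2.* For $\varepsilon\le1$, Theorem 1 follows from Lemma 1 without any conditioning. With $H$, $K$, and $\sigma$ as above, put $\mu=pk$ and $S=\sum_{s\in H}(y_{j_s}-c)$, and suppose first that $\sigma>0$. By Lemma 1, failure implies $\|S\|^2\ge\varepsilon\sigma^2K^2$, an inequality that is trivial when $K=0$. Thus failure implies

$$Z:=\frac{\|S\|^2}{\varepsilon\sigma^2}+(K-\mu)^2\ge K^2+(K-\mu)^2\ge\frac{\mu^2}2 .$$

Adding variances over the $k$ draws gives $\mathsf E\|S\|^2=\mu\sigma^2$ and $\mathsf E(K-\mu)^2\le\mu$. By Markov's inequality for $Z$, the failure probability is at most

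$$\frac{2(1+1/\varepsilon)}{\mu}\le\frac4{\varepsilon\beta k}\le\gamma .$$

If $\sigma=0$, failure forces $K=0$, and the same argument applies with the first term of $Z$ omitted. In this range, pairwise independent uniform draws therefore suffice.

## 5 Conclusion

Under the assumption $M\ge\beta N$, both guarantees of [1] follow from the centroid identity, the variance of a sample mean, a symmetry between the draws, and one application of Markov's inequality. The bound (4) also shows that the factor 8 in the sample size of Theorem 1 can be replaced by 1.

The constraints (1) enter only through Algorithm $\mathcal A$. Lemma 2 thus holds for any nonempty family of feasible $M$-element sets, provided that Problem 3 is solved exactly over that family.
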